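# How Much Bias Can Creator Competition Demand? Tight Worst-Case Rates for Top-1 Exposure and Engagement Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that estimates user features by ridge regression must choose a penalty $\lambda$, and content creators respond to the resulting estimates. For one user, two genres and $n$ creators, Wang, Xu and Li (2025) proved that the welfare-optimal penalty is $O(n^{1/2+\alpha})$ for every $\alpha>0$. They argued from this that competition also favors weak regularization in large markets dominated by trend-preferring users. We determine how far the bound extends, for $d$ orthogonal genres with fixed shares, bounded positive user features and bounded noise.

Let $\gamma_d=1-1/\max\{2,d-1\}$. For any number of users, and for top-$K$ rewards that pay comparable amounts for all displayed slots, the optimal penalty at equilibrium is $O(n^{\gamma_d})$. We construct markets of $\Theta(n)$ trend-preferring users that attain this order under every choice of pure Nash equilibria, although $\lambda=0$ is optimal for them when content is fixed. For top-1 engagement rewards, this holds for every $d\ge2$ and every bounded noise law. For top-1 exposure rewards, it holds for every $d\ge2$ without noise and for $d\ge4$ with noise. With noise, user norms are a large constant multiple of the noise bound. For these two rewards, the worst-case exponent is therefore exactly $1/2$ with two or three genres, and it is larger with four or more.

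## 1 Introduction

Regularization is usually justified as a way to reduce variance at the price of bias. On a content platform it has a second effect. Creators aim their content at the platform's estimates of its users, so a bias in the estimates changes what is produced.

Wang, Xu and Li (2025) introduced the $C^3_{BV}$ framework to study this effect. They compare the best ridge penalty $\lambda^*_{\rm non}$ for a fixed catalogue with the best penalty $\lambda^*_{\rm str}$ when creators play an equilibrium. Their theory concerns one user, a large trend genre and a small niche genre. There $\lambda^*_{\rm str}=O(n^{1/2+\alpha})$, whereas $\lambda^*_{\rm non}$ is at least linear in $n$ for a trend-preferring user whom noise can misclassify. They extrapolate to many users, with experimental support, and recommend weaker regularization under competition.

With one user, every creator can aim at the same target. With many users, there may be too few creators to serve everyone, and competition decides who is neglected. The penalty can influence that decision. How large can the optimal penalty then become?

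We answer this question for orthogonal genres with fixed shares, bounded positive features and bounded noise. For top-1 exposure and engagement rewards, the worst-case order is as follows.

| Number of genres $d$ | 2 | 3 | 4 | 5 | general $d\ge3$ |
|---|---|---|---|---|---|
| Worst-case $\lambda^*_{\rm str}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{(d-2)/(d-1)}$ |

The lower bounds are the main work. It would not be informative to pair a bad equilibrium at one penalty with a good equilibrium at another. We therefore show that pure equilibria exist at every penalty, with high probability over the noise, and we control all of them.

Our contributions are the following.

1. **An upper bound for any population.** We prove $\lambda^*_{\rm str}=O(n^{\gamma_d})$ for a class of top-$K$ rewards that we call slot mechanisms (Theorem 4.1). For general individually monotone rewards, no sublinear bound holds (Proposition 4.4).
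2. **Matching lower bounds.** For $d\ge3$, every slot mechanism has noiseless markets that need a penalty of order $n^{\gamma_d}$ (Theorem 4.2). In these markets there is no variance to reduce, and bias alone raises welfare. Theorem 4.3 treats two genres and noisy ratings for top-1 rewards.
3. **The scope of the advice to lower bias.** For $K=1$ and uniform noise, we prove $\lambda^*_{\rm str}<\lambda^*_{\rm non}$ when all users prefer the trend, the noise is moderate, and one user is close to indifferent. Under engagement rewards, a single niche-preferring user can instead give $\lambda^*_{\rm non}=0$ and $\lambda^*_{\rm str}=\Theta(n^{\gamma_d})$ (Corollary 4.5).

## 2 Related Works

**Bias-variance tradeoff.** The closest work is Wang, Xu and Li (2025), whose model we use. Their Theorem 4.4 is the only earlier bound we know on the growth of $\lambda^*_{\rm str}$. It covers one user and comes with no lower bound. Feng et al. (2022) and Iyer and Ke (2024) study competing firms that choose their own bias. Kaur et al. (2026) analyze ridge regularization as a defense against feature manipulation. In our examples, ridge helps by changing how competing creators cover the users.

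**Content recommendation and online platforms.** Hron et al. (2023) study exposure games on the sphere and show that pure equilibria need not exist. Yao et al. (2023a) bound the price of anarchy of top-$K$ recommendation. Yao et al. (2023b) show that common rewards lead creators to serve majorities and neglect small groups. Our constructions reproduce this effect at a small scale, in many places at once. Eilat and Rosenfeld (2023) steer creators through user representations, and Yao et al. (2024) through user weights. We ask how far one scalar penalty may need to be pushed.

**Other competition frameworks.** Our proofs borrow several ideas from location games:

- With enough players, equilibria sit on the atoms of demand (see Frongillo et al., 2026).
- Copying a rival secures half of its payoff (Dürr and Thang, 2007).
- An entrant on a line captures half of a gap (Eaton and Lipsey, 1975).
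- Two-player competition is unstable away from a line (Plott, 1967).

We also use the potential of Rosenthal (1973) and a random deviation in the style of smoothness arguments (Roughgarden, 2015). The scale $n^{-1/(d-1)}$ is the classical quantization rate (Graf and Luschgy, 2000).

## 3 Model

### 3.1 Preliminaries

Fix $d\ge2$ and rational shares $p_1>p_2\ge\dots\ge p_d>0$ that sum to one. The initial catalogue has $n$ items, of which $p_an$ equal the basis vector $e_a$. Genre 1 is the *trend*. Throughout, $n$ is a sufficiently large multiple of a suitable fixed integer.

There are $m$ users with features $u_i\in[\theta_-,\theta_+]^d$. User $i$ *prefers the trend* if $u_{i1}>u_{ia}$ for all $a\ge2$. She gives item $v_j$ the rating $u_i^\top v_j+\epsilon_{ij}$. The noise terms are i.i.d., have mean zero, and satisfy $|\epsilon_{ij}|\le\bar E<\theta_-$. With $t=\lambda/n$, ridge regression returns

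$$\hat u_i=D_t(u_i+\xi_i),\qquad D_t=\operatorname{diag}\Big(\frac{p_a}{p_a+t}\Big)_{a\le d},$$

where $\xi_{ia}$ is the average of her noise terms in genre $a$. The PreNT game of Wang, Xu and Li has $m=1$ and $d=2$.

### 3.2 Content Creator Competition

Each of $n$ creators chooses a point of $\mathbb S_+$, the set of nonnegative unit vectors. For user $i$, the platform ranks the chosen points $s$ by the score $s^\top\hat u_i$, breaking ties uniformly at random. It displays the first $K$, denoted $s_{i1},\dots,s_{iK}$, where $K$ is fixed.

**Definition 3.1 (Slot mechanism).** For each user, a slot mechanism pays the creator in position $k\le K$ an amount $g_k(\sigma_{(1)},\dots,\sigma_{(K)})$ that depends on the $K$ highest scores. Other creators receive nothing. For each feature box, there must be a constant $B\ge1$ and numbers $\tau_t>0$ such that $\tau_t\le g_k\le B\tau_t$ on all scores that can occur at parameter $t$.

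A creator's utility is her expected payment, summed over users. At any $t$, all possible scores are bounded and lie within a constant factor of one another. The class therefore contains position-weighted exposure and engagement with positive weights. It also contains the top-$K$ softmax rewards of Yao et al. (2023a) at any fixed temperature. For $K=1$, *exposure* means $g_1=1$ and *engagement* means $g_1=\sigma_{(1)}$.

Given attention weights $r_1\ge\dots\ge r_K>0$, user welfare is $W=\sum_{i,k}r_k\,s_{ik}^\top u_i$. Put $x_i=u_i/\|u_i\|$ and $W_{\max}=\sum_{i,k}r_k\|u_i\|$. Then $\mathbb EW=W_{\max}(1-L/2)$, where

$$L=\frac1{W_{\max}}\,\mathbb E\sum_{i,k}r_k\|u_i\|\,\|s_{ik}-x_i\|^2. \tag{1}$$

We call $L$ the *loss*. Maximizing welfare is the same as minimizing $L$.

### 3.3 Non-Strategic vs. Strategic Platforms

On the non-strategic platform, creators keep the initial catalogue. We write $\lambda^*_{\rm non}$ for any optimal penalty there. On the strategic platform they play a pure Nash equilibrium (PNE), which need not be unique.

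**Definition 3.2 (Selection).** A selection assigns a strategy profile to each penalty and noise realization, measurably in the noise. For every $\lambda$, the profile must be a PNE with probability at least $1-n^{-2}$. It is otherwise arbitrary.

Given a selection, $L(\lambda)$ is the loss at $\lambda$, and $\lambda^*_{\rm str}$ is any minimizer. The main theorems compare values of $L$, so they remain meaningful if the minimum is not attained.

## 4 Theories

Recall that $\gamma_d=1-1/\max\{2,d-1\}$. Constants may depend on $d$, the shares, the box, $\bar E$, $K$ and the mechanism. They do not depend on $n$, $m$ or the selection. Proofs are in Appendix A.

### 4.1 Upper Bound Analysis

**Theorem 4.1.** For every slot mechanism there is a constant $C$ such that, for all large $n$, every population and every selection,

$$L(0)\le Cn^{2\gamma_d-2},\qquad\text{and}\qquad L(\lambda)>L(0)\ \text{ for all }\lambda\ge Cn^{\gamma_d}.$$

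In particular, $\lambda^*_{\rm str}=O(n^{\gamma_d})$. The same holds if selections may use coarse correlated equilibria.

*Remark 4.1.* For $d\le3$, this places the optimum in $[0,C\sqrt n]$ for any number of users. Unlike the single-user theorem of Wang, Xu and Li, it does not assert that welfare is monotone beyond that interval.

### 4.2 Lower Bound Analysis

**Definition 4.1 (Hard markets).** A sequence of markets indexed by $n$, with $m=\Theta(n)$ users in a fixed box, is *hard* if the following hold for all large $n$.

1. Every user satisfies $u_{i1}>u_{ia}+2\bar E$ for all $a\ge2$.
2. A selection exists.
3. There are a constant $c>0$ and a penalty $\lambda_1=\Theta(n^{\gamma_d})$ such that, for every selection,
$$L(\lambda)>(1+c)L(\lambda_1)\quad\text{for all }\lambda\le cn^{\gamma_d}.$$

By condition 1, the non-strategic platform shows every user her favorite genre at every penalty, including zero. By condition 3 and Theorem 4.1, the strategic platform has $\lambda^*_{\rm str}=\Theta(n^{\gamma_d})$.

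**Theorem 4.2.** Let $d\ge3$ and $\bar E=0$. For all shares, every $K$ and every slot mechanism, there are hard markets in which all users have unit norm.

**Theorem 4.3.** Let $K=1$. For all shares, hard markets exist in each of the following cases:

- (a) engagement rewards, any $d\ge2$, and any bounded mean-zero noise law;
- (b) exposure rewards, any $d\ge4$, and any bounded mean-zero noise law;
- (c) exposure rewards, any $d\ge2$, and no noise.

In (a) and (b), the box is chosen after the noise law, with user norms sufficiently large compared with $\bar E$.

*Remark 4.2.* The improvement in condition 3 is a constant fraction of the loss, which itself vanishes as $n$ grows. The examples use $\Theta(n)$ users, so they do not show that the exponent $1/2$ is attained with one user.

Wang, Xu and Li assume only that a creator's reward is nondecreasing in her own score. With several users, that assumption gives no sublinear bound.

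**Proposition 4.4.** Let $d=2$, and pay every creator the square of her own score, whether or not she is displayed. For any bounded mean-zero noise law, there are two fixed trend-preferring users for whom the PNE is unique and $\lambda^*_{\rm str}=\Omega(n)$.

### 4.3 Comparison with the Non-Strategic Platform

**Corollary 4.5.** Let $K=1$, and let the noise be uniform on $[-\bar E,\bar E]$ with $\bar E>0$.

- (a) Suppose that $\bar E<\theta_-\frac{p_1-p_2}{p_1+p_2}$, that all users prefer the trend, and that some user has $u_{i1}-u_{ia}\le\bar E$ for some $a\ge2$. Then $\lambda^*_{\rm non}=\Omega(n)$. Hence $\lambda^*_{\rm str}<\lambda^*_{\rm non}$ for large $n$, under every slot mechanism and selection.
- (b) Under engagement rewards and for every $d\ge2$, there are markets in which all but one of $\Theta(n)$ users prefer the trend and zero is the unique non-strategic optimum. Selections exist in these markets, and each has $\lambda^*_{\rm str}=\Theta(n^{\gamma_d})$.

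Part (a) proves the multi-user extrapolation of Wang, Xu and Li for a class of unanimous markets. Part (b) shows that a trend-preferring majority, however large, is not enough.

### 4.4 Intuitive Analysis

A displayed item misses a user's taste for three reasons. Noise contributes an error of order $n^{-1/2}$, ridge bias contributes order $\lambda/n$, and a shortage of nearby creators contributes the rest. Competition keeps the last error at $O(n^{\gamma_d-1})$ in root mean square. A much larger bias cannot pay for itself.

The lower bounds exploit the shortage in two ways. The first is *drift*. Place $\Theta(n)$ small communities at spacing $n^{-1/(d-1)}$, each with a core and one outlier. Creators serve the core, although the best content would lie between the core and the outlier. If each outlier lies in the direction of the ridge bias, then a penalty of order $n\cdot n^{-1/(d-1)}$ improves every community at once.

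The second is *entry*. Suppose one neglected user is almost worth a creator's attention. Serving her reduces the loss by order $1/n$. The platform will accept a squared bias of that order to attract a creator to her, which gives $\lambda$ of order $\sqrt n$. Entry is the stronger effect for $d=2$, the two have the same order for $d=3$, and drift is stronger for $d\ge4$.

## 5 Conclusion

Under top-1 exposure and engagement rewards, the optimal penalty in the multi-user model has worst-case order $n^{\gamma_d}$. The square-root exponent extends to three genres and no further. Three cases remain open here: noisy lower bounds beyond those of Theorem 4.3, general slot mechanisms with two genres, and rewards based on score gaps, such as those of Yao et al. (2023b).

## Appendix A Omitted Proofs

**Additional notations.** Let $f_t(x)=D_tx/\|D_tx\|$, and let $y_i=f_t(u_i+\xi_i)$ be the *estimated direction* of user $i$. Ranking by score is the same as ranking by distance to $y_i$. The ratio of the first to the $a$-th entry of $D_t$ is

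$$R_a(t)=1+\frac{t(p_1-p_a)}{p_a(p_1+t)}.$$

For $a\ge2$, it increases strictly from $1$ to $p_1/p_a$. So $D_t$ has condition number at most $p_1/p_d$. For nonzero $v,w$ we have $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|$. Hence $f_t$ and its inverse are $\Lambda$-Lipschitz on the sphere, with $\Lambda=2p_1/p_d$. This holds for both the Euclidean distance and the angular distance $\angle$. Also, $\mathbb E\|\xi_i\|^2=O(\bar E^2/n)$.

The *poorest* creator in a profile is one with least utility. We say that a user *pays* the rewards generated by her slots.

### A.1 Proof of Theorem 4.1

**Lemma A.1.** Fix $\lambda$ and the noise. Let $\rho_i$ be the distance from $y_i$ to its $K$-th nearest creator. In every coarse correlated equilibrium, and so in every PNE,

$$\frac1m\,\mathbb E\sum_i\rho_i^{d-1}=O(1/n).$$

*Proof.* All $y_i$ lie in a fixed compact subset of the interior of $\mathbb S_+$. A uniform random point of $\mathbb S_+$ is therefore at distance less than $\rho$ from $y_i$ with probability at least $c\rho^{d-1}$, for all $\rho\le\sqrt2$.

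Suppose a creator deviates to such a point. If it is at distance less than $\rho_i$ from $y_i$, then at most $K-1$ rivals are as close, and she earns at least $\tau_t$ from user $i$. Each equilibrium utility is thus at least $c\tau_t\,\mathbb E\sum_i\rho_i^{d-1}$. The $n$ utilities sum to at most $BK\tau_tm$, which proves the claim. ∎

Put $h_n=n^{\gamma_d-1}$. The lemma gives $\frac1m\mathbb E\sum_i\rho_i^2=O(h_n^2)$. For $d\le3$ this uses $\rho_i\le\sqrt2$, and for $d\ge4$ it uses Jensen's inequality. Realizations on which the selection is not an equilibrium add $O(n^{-2})$.

By (1), $\sqrt{L(\lambda)}$ is a weighted $L^2$ norm in which each user has weight $O(1/m)$. Decompose

$$s_{ik}-x_i=(s_{ik}-y_i)+(y_i-f_t(x_i))+(f_t(x_i)-x_i).$$

The first term has norm $O(h_n)$. The second is $O(\|\xi_i\|)$ pointwise, so its norm is $O(n^{-1/2})=O(h_n)$. The third vanishes at $t=0$.

For $t>0$, the coordinates of $x_i$ and $f_t(x_i)$ are bounded away from zero. The function $x\mapsto x_1/x_d$ is Lipschitz on that region, and $f_t$ multiplies it by $R_d(t)$. Therefore $\|f_t(x_i)-x_i\|\ge c\min\{t,1\}$. The triangle inequality gives

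$$\sqrt{L(0)}\le C'h_n,\qquad \sqrt{L(\lambda)}\ge c\min\{t,1\}-C'h_n.$$

For large $n$ and $t\ge3C'h_n/c$, it follows that $L(\lambda)>L(0)$. ∎

### A.2 The Drift Construction

Let $U$ be a small spherical cap around the unit vector $x^\circ\propto(2,2,1,\dots,1)$. Let $V\subset U$ be a closed cap on which $x_1>x_a$ for all $a\ge2$. Except in A.6, the users of our hard markets have directions in $V$ and norms of order $S$. We take $S=1$ without noise, and otherwise take $S$ to be a large constant. Condition 1 of Definition 4.1 then holds.

With $P=\operatorname{diag}(p_a)$, define

$$q(z)=z^\top P^{-1}z,\qquad b(z)=\partial_tf_t(z)\big|_{t=0}=q(z)z-P^{-1}z.$$

The vector $b(z)$ is tangent to the sphere at $z$. Its norm is bounded away from zero on $V$, because no strictly positive vector is an eigenvector of $P$.

Let $d\ge3$ and $J=\Theta(n)$. In the cap with the same center as $V$ and half its radius, choose points $z_1,\dots,z_J$ at pairwise distances at least $h=\Theta(J^{-1/(d-1)})$. Put $b_j=b(z_j)$ and $T=\delta h$, for a small constant $\delta$. *Site* $j$ consists of:

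- *core* users, with directions within $\mu T$ of $z_j$, where $\mu\le1$;
- one *outlier*, with direction proportional to $z_j+Tb_j$.

All sites have the same sum of user norms. The outlier carries a fixed fraction $\eta\in(0,1)$ of that sum.

We use this construction when $m=O(n)$ and either $\bar E=0$ or $d\ge4$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$,

$$\max_i\|\xi_i\|=O\big(\bar E\sqrt{\log n/n}\big)=o(T).$$

Call this the *good event*. By the Lipschitz bounds, we can fix $\delta$, depending only on $d$ and the shares, so that the following holds on the good event for every $t\ge0$.

> **Separation.** If $\Delta$ is the largest angular diameter of a site's estimated directions, then estimated directions in different sites are more than $10\Delta$ apart.

**Lemma A.2.** For each $\eta$ there is $\mu>0$ with the following property. Suppose that on the good event, in every PNE with $t\le T$, every item shown in site $j$ is within $\mu T$ of $f_t(z_j)$. Then condition 3 of Definition 4.1 holds.

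*Proof.* For $t\le T$, we have $f_t(z_j)=z_j+tb_j+O(T^2)$. For large $n$, the error $s_{ik}-x_i$ is thus $tb_j+O(\mu T)$ for a core user. For the outlier it is $(t-T)b_j+O(\mu T)$. The exceptional realizations contribute $O(n^{-2})=o(T^2)$ to the loss. With $\beta=\frac1J\sum_j\|b_j\|^2=\Theta(1)$,

$$
\begin{aligned}
L(nt)&=\beta\big[(1-\eta)t^2+\eta(T-t)^2\big]+O(\mu T^2)\\
&=\beta\big[(t-\eta T)^2+\eta(1-\eta)T^2\big]+O(\mu T^2).
\end{aligned}
$$

For $t\le\eta T/2$, the bracket exceeds its value at $t=\eta T$ by at least $\eta^2T^2/4$. Take $\mu$ small and $\lambda_1=\eta Tn=\Theta(n^{\gamma_d})$. ∎

### A.3 Proof of Theorem 4.2

Measure rewards in units of $\tau_t$. Choose integers $M\ge4BK$ and $H>B(M+1)$. Take $J=n/M$ sites. Each core consists of $H$ users equal to $z_j$, and each outlier has unit norm. Thus $\eta=1/(H+1)$. Call $f_t(z_j)$ the *anchor* of site $j$.

Suppose every anchor holds at least $K$ creators. A creator off the anchors then earns nothing from core users. By separation, at most one outlier pays her, so she earns at most $B$.

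**All equilibria.** In a PNE, the poorest creator earns at most $BK(H+1)/M<H$. If an anchor held fewer than $K$ creators, she could earn at least $H$ there. So each anchor holds at least $K$.

Some anchor holds at most $M$ creators, and joining it yields at least $HK/(M+1)>B$. Hence no creator is off the anchors. By separation, all items shown in site $j$ equal $f_t(z_j)$, and Lemma A.2 applies.

**Existence.** Let $Q_j\in[K(H+1),BK(H+1)]$ be the total paid by site $j$ when all its slots are filled from its anchor. Choose nonnegative integers $n_j$ that sum to $n$ and maximize $\sum_jQ_j(1+\frac12+\dots+\frac1{n_j})$. Then

$$\frac{Q_j}{n_j}\ge\frac{Q_l}{n_l+1}\qquad\text{for all } l \text{ and all } j \text{ with } n_j\ge1. \tag{2}$$

Taking $j$ with $n_j\ge M$ gives $n_l+1\ge M/B\ge4K$. So every $n_l$ is at least $K+1$. Taking $l$ with $n_l\le M$ gives $Q_j/n_j>B$ for every $j$.

Place $n_j$ creators on anchor $j$. After any single deviation, each anchor still holds at least $K$ creators. A move to another anchor is unprofitable by (2), and any other move earns at most $B$. This profile is a PNE. ∎

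### A.4 Proof of Theorem 4.3(a)

Measure rewards in units of $S\|D_tx^\circ\|$. Since the condition number of $D_t$ is bounded, we can take $U$ small and $S$ large so that the following holds for all $t$ and all noise values.

> A user with direction in $U$ and norm $wS$, where $w\ge1$, pays at most $1.01w$. She pays at least $0.99w$ if the winner is at the estimated direction of any such user.

**Case $d\ge4$.** Take $J=n/2$ sites. Each core is the single user $4Sz_j$, and each outlier has norm $S$, so $\eta=1/5$. The anchors are the estimated directions of the core users. We work on the good event. When all anchors are occupied, a creator elsewhere earns at most $1.01$.

With two creators on each anchor, each earns at least $1.98$. Joining another anchor yields at most $5.05/3<1.98$. So this profile is a PNE.

In any PNE, the poorest creator earns at most $5.05/2<3.96$, so all anchors are occupied. Some anchor holds at most two creators, and joining it yields at least $3.96/3>1.01$. Thus all creators are on anchors. Each site is served from its own anchor, which is within $o(T)$ of $f_t(z_j)$. Lemma A.2 applies.

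**Case $d\in\{2,3\}$.** Let $z$ be the center of $V$. Let $z'$ be at a small fixed angle $\varphi$ from $z$, in the direction $b(z)$. The users are:

- $u_0=Sz'$;
- $u_1=\alpha Sz$, where $\alpha\in[2.99,3.01]$ is chosen below;
- $(n-4)/2$ *fillers* of norm $2.5S$, with directions in $V$ at angle at least $4\Lambda^2\varphi$ from $z'$.

Take $S$ so large that noise turns each vector $u_i$ by an angle of at most $\varphi/4$. Then, for all $t$, we have $y_0\ne y_1$, and $y_0$ is strictly closer to $y_1$ than to any filler's estimated direction.

We also choose the fillers so that their estimated directions are almost surely distinct. For fixed noise, independent uniform choices of direction coincide after estimation with probability zero. Fubini's theorem then gives a deterministic choice. Distinctness does not depend on $t$.

The anchors are $y_1$ and the fillers' estimated directions. When served from their own anchors, a filler pays between $2.47$ and $2.53$, and user 1 pays between $2.96$ and $3.05$. Define

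$$G(t)=4-y_0^\top y_1-\frac{\|\hat u_1\|}{\|\hat u_0\|}.$$

**Lemma A.3.** In every PNE, each filler anchor holds two creators. The other four are either (I) all at $y_1$, or (II) three at $y_1$ and one at $y_0$. Profile (I) is a PNE exactly when $G(t)\le0$, and profile (II) exactly when $G(t)\ge0$.

*Proof.* The poorest creator earns at most $1.27$, so all anchors are occupied. Creators off the anchors can then be paid only by user 0. User 0 pays nobody at a filler anchor.

Suppose a filler anchor holds one creator. Every other creator then earns at least $1.23$, since she could join it. So no filler anchor holds more than two, $y_1$ holds at most three, and nobody is off the anchors. This accounts for at most $n-2$ creators, a contradiction.

Suppose a filler anchor holds three or more. These creators earn at most $0.85$, and at most three creators are outside the filler anchors. If nobody is off the anchors, moving to $y_0$ yields at least $0.99$. Otherwise $y_1$ holds at most two, and joining it yields at least $0.98$. Both are contradictions.

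Four creators remain. If two of them were off the anchors, one would earn at most $0.51$ and would gain by joining a filler anchor. A single creator off the anchors must be at $y_0$, which uniquely maximizes the payment from user 0. This leaves (I) and (II).

In both profiles, the creators at filler anchors earn at least $1.23$, and their deviations yield at most $1.01$. The other four earn at least $0.98$, and they would earn at most $0.85$ at a filler anchor. In (II), a move from $y_1$ to a point off the anchors yields at most $0.51$. The only remaining comparison is between being alone at $y_0$ and being one of four at $y_1$. In the original units these pay $\|\hat u_0\|$ and $(\|\hat u_1\|+\|\hat u_0\|\,y_0^\top y_1)/4$. Their difference has the sign of $G(t)$. ∎

In particular, a selection exists. Let $\bar G$ be the value of $G$ without noise. Since $\partial_t\log\|D_tx\|=-q(x)$ at $t=0$ for unit $x$,

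$$\bar G'(0)=(z-z')^\top\big(b(z)-b(z')\big)+\alpha\big(q(z)-q(z')\big)=2\alpha\varphi\|b(z)\|+O(\varphi^2).$$

Fix $\varphi$ small. Then $\bar G'\ge c>0$ on a fixed interval starting at zero. Put $t_0=\zeta/\sqrt n$ for a constant $\zeta>0$, and choose $\alpha$ so that $\bar G(t_0)=0$. As $n$ grows, $\alpha$ tends to $4-\cos\varphi$, so it lies in the required range.

We have $|G-\bar G|=O\big((\|\xi_0\|+\|\xi_1\|)/S\big)$. By Markov's inequality, for each $t\le t_0/2$,

$$\Pr[G(t)\ge0]+\Pr[G(2t_0)\le0]=O\big(\bar E/(S\zeta)\big).$$

In profile (I), user 0 receives an item at distance at least $\varphi/2$ from $z'$, for $t\le t_0/2$ and large $n$. Her weight in (1) is $\Theta(1/n)$. So, once $S\zeta$ is large compared with $\bar E$,

$$L(nt)\ge c_1/n\qquad\text{for all }t\le t_0/2.$$

In both profiles every other user receives her own estimated direction. In (II), user 0 does too. Hence

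$$L(2nt_0)\le\frac{C_1}{n}\Big(\zeta^2+\frac{\bar E^2}{S^2}+\frac{\bar E}{S\zeta}\Big)+O(n^{-2}).$$

The constants $c_1$ and $C_1$ do not depend on $\zeta$ or $S$. Choose $\zeta$ small and then $S$ large. Condition 3 holds with $\lambda_1=2\zeta\sqrt n$. ∎

### A.5 Proof of Theorem 4.3(b)

Under exposure all users pay equally, and noise separates identical users. The cores used above are therefore unavailable, and we use a core of three distinct users.

Take $J=n/3$ sites. Choose a tangent vector $b_j^\perp$ at $z_j$ that is orthogonal to $b_j$ and has the same length. Let the coordinates $(\alpha_1,\alpha_2)$ denote the direction of $z_j+T(\alpha_1b_j+\alpha_2b_j^\perp)$. For a small constant $\omega$, each site has four users of norm $S$:

$$\text{the outlier at }(1,0),\qquad\text{a lead at }(\omega,0),\qquad\text{two twins at }(0,\pm\omega^2).$$

Thus $\eta=1/4$. We work on the good event. Within a site, write $o,\ell,w^+,w^-$ for the four estimated directions, and let $\varrho=\angle(w^+,w^-)$.

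**Lemma A.4.** For small $\omega$, large $n$ and all $t\ge0$, the following hold with constants independent of $\omega$.

1. $\varrho=\Theta(\omega^2T)$, $\angle(\ell,w^\pm)=\Theta(\omega T)$ and $\angle(o,\ell)=\Theta(T)$.
2. $\angle(o,w^\pm)>\angle(o,\ell)+\varrho$.
3. If $\angle(y,w^+)\le\varrho$, then some point of $\mathbb S_+$ is strictly closer than $y$ to $o$, to $\ell$ and to at least one twin.

*Proof.* Part 1 follows from the Lipschitz bounds, since the noise is $o(T)$.

The points $(0,0)$, $(\omega,0)$ and $(1,0)$ lie in this order on a great circle, and $f_t$ preserves this. So $\angle(o,w^\pm)-\angle(o,\ell)\ge c\omega T-O(\omega^2T)-o(T)$. This proves part 2.

For part 3, let $\mathcal C^\pm$ be the convex cone generated by $o$, $\ell$ and $w^\pm$. Suppose that $y$ lies in both cones. Apply $f_t^{-1}$, which preserves cones, and project centrally onto the tangent space at $z_j$. In the coordinates above, $y$ becomes a point within $O(\omega^2)$ of the origin. It lies in two triangles whose vertices are within $o(1)$ of $(1,0)$, $(\omega,0)$ and $(0,\pm\omega^2)$.

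Its first coordinate is $O(\omega^2)$, so in either triangle the twin has weight $1-O(\omega)$. Its second coordinate is then both positive and negative, which is impossible.

Thus $y$ lies outside one of the two cones. Let $y'$ be its Euclidean projection onto that cone. Then $\|y'\|<1$, and $v^\top y'\ge v^\top y>0$ for each generator $v$. The point $y'/\|y'\|$ has the required property. ∎

**Existence.** Place one creator at each of $\ell$, $w^+$ and $w^-$ in every site. By part 2, their utilities are $2$, $1$ and $1$. By separation, a deviating creator is paid by at most one site.

- In another site, an unoccupied point wins at most the outlier, and an occupied point yields at most $1$.
- In her own site, a twin's creator earns $1$ by joining either other creator. At an unoccupied point she can be paid only by her own twin and by the outlier. Part 2 prevents her from being paid by both.
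- In her own site, the lead's creator wins at most two users at an unoccupied point. At an occupied point she gets at most half of four.

So the profile is a PNE.

**All equilibria.** Fix a PNE. There are $4J$ distinct estimated directions and $3J$ creators. So every creator earns at least $1$, and the poorest earns at most $4/3$. Joining a creator yields at least half of her utility, so nobody earns more than $8/3$.

Let $\rho_i$ be the angle from $y_i$ to the nearest creator. For distinct users,

$$\rho_i+\rho_l\le\angle(y_i,y_l). \tag{3}$$

Otherwise some point on the arc between them would win both, and the poorest creator would move there. By (3), each user is served from within $\Delta$, each twin from within $\varrho$, and each lead from within $O(\omega T)$. By separation, each creator is paid by exactly one site. She is more than $9\Delta$ from the users of all other sites.

A site cannot have a single creator, since she would earn $4$. Suppose it has two, and let $y$ be the position of one who serves $w^+$. By part 3, the other can move and win three users. This is impossible because $3>8/3$. So every site has at least three creators, and hence exactly three.

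A creator paid by a core user is within $O(\omega T)$ of $\ell$. Now consider a creator $X$ paid only by the outlier. She earns exactly $1$, so she is the outlier's only server. Let $Y$ and $Z$ be the site's other creators.

If both $Y$ and $Z$ are paid by a twin, each is within $\varrho$ of a twin. By parts 1 and 2, $X$ could then move to $\ell$ and win both the lead and the outlier. So one of them, say $Y$, is paid only by the lead, and $Z$ alone serves both twins. If $X$ were farther from $\ell$ than $Z$ is, then $Y$ could join $Z$ and earn at least $3/2$. So $X$ is also within $O(\omega T)$ of $\ell$.

All items shown in site $j$ are therefore within $O(\omega T)$ of $f_t(z_j)$. For small $\omega$, Lemma A.2 applies. ∎

### A.6 Proof of Theorem 4.3(c)

Theorem 4.2 covers $d\ge3$, so let $d=2$. Describe the unit vector $(\sin\psi,\cos\psi)$ by its angle $\psi$. It prefers the trend when $\psi>\pi/4$. The map $f_t$ multiplies $\tan\psi$ by $R_2(t)$.

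Put $\psi_0=\pi/3$ and $\varphi=\pi/36$. Place $5n/4$ unit users at each of $\psi_0\pm2\varphi$. Their estimated angles $A_-<A_+$ are the anchors. Add three *single* unit users at $\psi_0-\varphi-\chi$, $\psi_0$ and $\psi_0+\varphi$, where $\chi=o(1)$ is chosen below. Their estimated angles are $\ell_-<\ell_0<\ell_+$. Let $I_t$ be the set of angles that are strictly closer to each of the three single users than both anchors are.

**All equilibria.** The poorest creator earns at most $5/2+3/n$, so each anchor holds $\Omega(n)$ creators. A creator off the anchors could earn $5/2-o(1)$ by joining the less crowded anchor. Outside $I_t$, she earns at most $2+O(1/n)$. Also, two creators off the anchors share at most $3$.

Hence at most one creator is off the anchors, and she lies in $I_t$. If $I_t\ne\emptyset$, there is such a creator, since otherwise the poorest could move there and earn $3$.

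**Existence.** Suppose $I_t=\emptyset$. When all creators are on anchors, each single user pays the nearer anchor. A user equidistant from both pays $1/n$ to every creator, regardless of the split. Split the creators as in (2), using the totals from the other users. Each creator earns $5/2-o(1)$, and no deviation is profitable.

Suppose $I_t\ne\emptyset$. Projection onto $[\ell_-,\ell_+]$ preserves membership in $I_t$, so place one creator in $I_t\cap[\ell_-,\ell_+]$. She earns $3$ and cannot do better. Place $n/2$ and $n/2-1$ creators on the anchors. They earn at least $5/2$ and gain nothing by switching anchors. Joining the lone creator yields $3/2$. Any other point off the anchors loses $\ell_-$ or $\ell_+$ to her and yields at most $2$.

**Welfare.** Let $G(t)=(A_+-A_-)-2(\ell_+-\ell_-)$. Then $G(0)=-2\chi$, and when $\chi=0$,

$$G'(0)=R_2'(0)\cos(2\psi_0)\,\big(\sin4\varphi-2\sin2\varphi\big)>0.$$

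Put $t_0=\zeta/\sqrt n$. By the implicit function theorem, we can choose $\chi=O(t_0)$ with $G(t_0)=0$. For large $n$, $G$ is strictly increasing on $[0,2t_0]$. On that range,

$$I_t=\{\psi:\ 2\ell_+-A_+<\psi<2\ell_--A_-\}.$$

This set is nonempty exactly when $t>t_0$, and it lies within $O(t_0)$ of $\psi_0$.

For $t\le t_0/2$, the single users receive items at angles $\varphi$, $2\varphi$ and $\varphi$ from their true directions, up to $o(1)$. At $t=2t_0$, these angles become $\varphi$, $0$ and $\varphi$, up to $o(1)$. The remaining users then have total squared error $O(nt_0^2)=O(\zeta^2)$. Hence $mL(2nt_0)=O(1)$, and for $t\le t_0/2$,

$$m\big(L(nt)-L(2nt_0)\big)\ge2-2\cos2\varphi-O(\zeta^2)-o(1).$$

Taking $\zeta$ small proves condition 3. ∎

### A.7 Proof of Proposition 4.4

Take $u_1=S(4,3)$ and $u_2=S(3,1)$, with $S>2\bar E$. Every creator maximizes $s^\top(\hat u_1\hat u_1^\top+\hat u_2\hat u_2^\top)s$. The matrix has positive entries, so its positive top eigenvector is the unique maximizer.

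Without noise, the angle $\vartheta$ between this vector and $e_1$ satisfies

$$\tan2\vartheta=\frac{30r}{25-10r^2},\qquad r=1/R_2(t).$$

Thus $\vartheta$ decreases strictly in $t$, starting from $\tan2\vartheta=2$. Welfare is proportional to $\cos(\vartheta-\vartheta^*)$, where $\vartheta^*$ is the angle of $(7,4)$. Since $\tan2\vartheta^*=56/33<2$, welfare increases strictly on an interval $[0,t^*]$ that does not depend on $n$.

Noise changes expected welfare by $o(1)$, uniformly on this interval. For large $n$, every $\lambda\le nt^*/2$ is therefore worse than $nt^*$. ∎

### A.8 Proof of Corollary 4.5

**(a)** We apply the single-user argument of Wang, Xu and Li (Theorem 4.1 of their paper) to each user. The assumptions give

$$\frac{u_{ia}+\bar E}{u_{i1}-\bar E}\le\frac{\theta_-+\bar E}{\theta_--\bar E}<\frac{p_1}{p_2}\le\lim_{t\to\infty}R_a(t).$$

For large $t$, the non-strategic platform therefore shows the trend to everyone with certainty. Every optimal penalty must do the same. For the nearly indifferent user, this requires

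$$R_a(t)\ge\frac{u_{ia}+\bar E}{u_{i1}-\bar E}\ge1+\frac{\bar E}{\theta_+}.$$

So $t$ is bounded below by a positive constant. Theorem 4.1 of the present paper gives $\lambda^*_{\rm str}=o(n)$, which completes the comparison.

**(b)** Use the markets of A.4. For large $S$ and $w\in\{2.5,4\}$, there is a user $u^*$ with norm $wS$ and direction in $U$ such that $u^*_2=u^*_1+\bar E$ and $u^*_a<u^*_1-2\bar E$ for $a\ge3$. Her direction is bounded away from $V$.

For $d\le3$, replace one filler by $u^*$, with $w=2.5$. The proof in A.4 is unchanged. For $d\ge4$, replace one site by $u^*$ alone, with $w=4$. The equilibrium argument used only that an occupied anchor collects at least $3.96$ and that a site pays at most $5.05$. Both remain true. For $t\le T$, the replacement changes the loss estimate of Lemma A.2 by $O(T^2/n)$. In both cases, $\lambda^*_{\rm str}=\Theta(n^{\gamma_d})$.

On the non-strategic platform, all other users always receive the trend. Apart from ties of probability zero, user $u^*$ receives genre 1 instead of her favorite genre 2 exactly when

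$$R_2(t)>\frac{u^*_2+\xi^*_2}{u^*_1+\xi^*_1}.$$

The support of the right side is an interval with $1$ in its interior. The probability of this error is therefore strictly larger at every $t>0$ than at $t=0$. Hence zero is the unique non-strategic optimum. ∎
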